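# Testing the Conditional Law of a Time Series of Counts without Specifying Its Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the hypothesis that a time series of counts is conditionally Poisson when its intensity is an unknown function of the past. The test applies an identity for the probability generating function to pairs of observations with the same recent past. Its size is controlled in finite samples without stationarity or mixing, and it is consistent against every stationary ergodic alternative with finite mean. We then determine the price of not knowing the dynamics. Suppose that the influence of lag $j$ is at most of order $\rho^j$, and let $H$ be the entropy rate. If $4\log(1/\rho)>H$, there is no price: overdispersion can be detected with the asymptotic power of the Neyman–Pearson test for known dynamics. If $4\log(1/\rho)<H$, the price is a power of the sample size $T$, and we find its exact exponent. For arbitrary autoregressions of order $p$, a negative binomial law ceases to be detectable at $p\sim2\log T/H_2$, where $H_2$ is the Rényi entropy rate of order two.

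*AMS Subject Classification:* 62M10, 62G10, 62C20

## 1. Introduction

Let $Y_1,\dots,Y_T$ be observations from a time series of counts. A model for such data makes two assertions. One concerns the dynamics, that is, how the conditional mean depends on the past. The other concerns the conditional law, which is usually taken to be Poisson. Fokianos and Neumann [8] test the first assertion. Hudecová, Hušková and Meintanis [11] address the second by means of the probability generating function (PGF).

The null hypotheses in [11], however, fix the dynamics as well, so a rejection cannot be attributed to the conditional law. In the simulations of [11], for instance, the test for the Poisson INARCH(1) model rejects INGARCH(1,1) data which are conditionally Poisson. The other tests known to us, such as those in [9, 12], also require a parametric conditional mean. The semiparametric test in [6] frees the innovation law but keeps the dynamics. We ask whether the conditional law can be tested on its own. This is a time series form of the old problem of telling heterogeneity from contagion [7].

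The answer depends on a competition between memory and entropy. When the memory is short, the dynamics can be left unspecified at no asymptotic cost. When it is longer, small overdispersion can be imitated by an irregular intensity function, and we compute the exact exponent of the detection boundary. When the dynamics are unrestricted, the detectable Markov alternatives are exactly those which are not conditionally mixed Poisson.

The closest earlier work concerns the error variance in nonparametric regression with independent observations. There one matches observations with nearly equal covariates [13, 19], and obtains lower bounds by hiding variance in a random regression function [20]; see [1, 4] for recent progress. We borrow both ideas, and our condition $4\log(1/\rho)>H$ is the counterpart of the condition "smoothness $>$ dimension$/4$" in that literature. Two difficulties are new here. First, the covariates are earlier responses, so whether an observation gets matched can depend on its own value, and the null hypothesis supplies no mixing. Second, the probabilities of different pasts vary over many orders of magnitude, so that no single dimension determines the rate. Treating frequent and rare outcomes separately is a familiar device in distribution testing [21], and $2\log T/H_2$ is the classical length of a longest match [2].

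Section 2 introduces the hypotheses and the test, and Section 3 deals with computation. Section 4 gives the size, consistency and detection boundary. An efficient test for overdispersion follows in Section 5, and Section 6 treats autoregressions of growing order. Section 7 contains an example. Proofs are collected in the Appendix.

## 2. Test statistics

### 2.1 The null hypotheses

Write $\mathcal I_t=\sigma\{Y_s,\ s\le t\}$. We consider the model
$$
Y_t\mid\mathcal I_{t-1}\sim\mathsf{Po}\big(r(Y_{t-1},Y_{t-2},\dots)\big),\quad t\ge1,\qquad |r(y)-r(y')|\le\sum_{j\ge1}a_j|y_j-y_j'|, \tag{1}
$$
with the convention $\infty\cdot0=0$. The function $r\ge0$ is otherwise unknown. The initial values $Y_t$, $t\le0$, are unobserved and have any joint law with $\mathbb EY_t\le T$. Put $v_k=\sum_{j>k}a_j$. We study two hypotheses.

$\mathcal H_{01}$ (geometric memory): (1) holds with $a_j=A\rho^j$, for given $A>0$ and $\rho\in(0,1)$.

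$\mathcal H_{02}$ (order $p$): (1) holds with $a_j=\infty$ for $j\le p$ and $a_j=0$ for $j>p$.

The first contains the feedback models $\lambda_t=f(\lambda_{t-1},Y_{t-1})$ of [15], including INGARCH(1,1), whenever $f$ has Lipschitz constants $\rho$ and $A\rho$ in its two arguments. We do not assume $\sum a_j<1$. Under the second, $r$ is a completely arbitrary function of $p$ lags.

### 2.2 Matched pairs

For two PGFs define
$$
D(g,\tilde g)(u)=g(u)\tilde g(u)-\tfrac12g(2u-1)-\tfrac12\tilde g(2u-1),\qquad u\in[0,1].
$$
If both are Poisson, with means $\lambda$ and $\tilde\lambda$, then
$$
D(g,\tilde g)=-\tfrac12(g-\tilde g)^2,\qquad |D(g,\tilde g)|\le\tfrac12\min\{1,(\lambda-\tilde\lambda)^2\}. \tag{2}
$$
Conversely, $D(g,g)=0$ only if $g$ is Poisson. Indeed, $f(z)=-\log g(1-z)$ then satisfies $f(z)=2^jf(2^{-j}z)\to zg'(1-)$, so $f$ is linear. (Linearity of $\log g$ is also the basis of the test in [14].) From two independent observations, $D$ is estimated without bias by
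$$
h(u;y,y')=u^{y+y'}-\tfrac12(2u-1)^y-\tfrac12(2u-1)^{y'}.
$$
Let $\|\cdot\|$ be the norm of $L^2(w)$, where $w$ is a positive probability density on $(0,1)$.

Take $T=2n$ and $n_0=\lceil\sqrt T\,\rceil$, and set
$$
I=\{n_0+1,\dots,n\},\qquad J=\{n+n_0+1,\dots,2n\}.
$$
For $1\le k\le n_0$, the *context* at time $t$ is the word $W_t=(Y_{t-1},\dots,Y_{t-k})$. For each word of length $k$, match its $i$th occurrence as a context in $I$ with its $i$th occurrence in $J$, whenever both exist.

For a word $\mathbf x$ of length at most $k$, let $\mathcal P_{k,\mathbf x}$ be the set of matched pairs $(s,t)$ whose context begins with $\mathbf x$, and let $M_{k,\mathbf x}$ be their number. With $b_t=\sum_{j=k+1}^{t-1}a_jY_{t-j}$, define the statistic and its bias allowance by
$$
S_{k,\mathbf x}=\Big\|\sum_{(s,t)\in\mathcal P_{k,\mathbf x}}h(\cdot\,;Y_s,Y_t)\Big\|,\qquad
B_{k,\mathbf x}=\frac12\sum_{(s,t)\in\mathcal P_{k,\mathbf x}}\min\{1,(b_s+b_t)^2\}.
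$$

The critical value must also account for the information passed from the first half of the sample to the second. Given a tolerance $\eta>0$, let $j\in\{0,\dots,n\}$ be the smallest integer with $\sum_{i=j}^{n-1}v_iY_{n-i}\le\eta$, and put $\hat{\mathbf z}_\eta=(Y_n,\dots,Y_{n-j+1})$. Give each finite word the weight
$$
\omega(z_1,\dots,z_j)=\frac12\prod_{i=1}^j\frac1{2(z_i+1)(z_i+2)}.
$$
These weights sum to one. So do the weights $\varpi_k=\frac1{2k(k+1)}+\frac12\mathbf 1\{k=k_0\}$, where $k_0=\min\{k\ge1:v_k\le T^{-1/4}\}$.

The *matched-pair test* rejects if, for some $(k,\mathbf x)$ with $M_{k,\mathbf x}\ge1$,
$$
S_{k,\mathbf x}>B_{k,\mathbf x}+8\left(M_{k,\mathbf x}\log\frac{16\,T}{\alpha\,\varpi_k\,\omega(\mathbf x)\,\omega(\hat{\mathbf z}_{\alpha/2})\,M_{k,\mathbf x}}\right)^{1/2}. \tag{3}
$$

## 3. Computations

No estimation or resampling is involved. The pairs are found by sorting the contexts. For a weight $w(u)$ proportional to $u^d$, the square of $S_{k,\mathbf x}$ is a finite linear combination of the integrals
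$$
\int_0^1u^{i+d}(2u-1)^j\,du=\sum_{l=0}^j\binom jl\frac{2^l(-1)^{j-l}}{i+d+l+1}.
$$

## 4. Size and asymptotic results

### 4.1 The null hypothesis and fixed alternatives

**Theorem 4.1.** *Under $\mathcal H_{01}$, and under $\mathcal H_{02}$ with $p\le n_0$, the test (3) rejects with probability at most $\alpha+T\sum_{i\ge n_0}v_i$.*

The second term is due to the unobserved initial values. It is $O(T\rho^{\sqrt T})$ under $\mathcal H_{01}$ and zero under $\mathcal H_{02}$.

**Theorem 4.2.** *Let $\{Y_t\}$ be stationary and ergodic with finite mean. Suppose that, with positive probability, the law of $Y_t$ given $\mathcal I_{t-1}$ is not Poisson. Then the test (3) of $\mathcal H_{01}$, or of $\mathcal H_{02}$ with fixed $p$, rejects with probability tending to one.*

### 4.2 Local alternatives

Now let the data come from a stationary Markov chain with transition matrix $P_T$. We use the following assumptions.

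- **(A.1)** $\sum_yyP_T(x,y)\le\kappa x+C_0$ for all $x$ and $T$, where $0<\kappa<1$.
- **(A.2)** $P_T(x,y)\to P(x,y)>0$ for all $x,y$, and $\sup_xP(x,y)\to0$ as $y\to\infty$.
- **(A.3)** $\limsup_T\mathbb EY_t^j<\infty$ for every $j$.

Fix any state $x$, let $g_T$ be the PGF of $P_T(x,\cdot)$, and measure the departure from the Poisson law by $\Delta_T=\|D(g_T,g_T)\|$.

The main example is overdispersion:
$$
Y_t\mid\mathcal I_{t-1},\Xi_t\sim\mathsf{Po}\big(\mu(Y_{t-1})\,\Xi_t\big). \tag{4}
$$
Here $0<\mu(x)\le\kappa x+C_0$. The $\Xi_t\ge0$ are i.i.d. and independent of the past, with mean one, variance $\delta_T\to0$, and $\mathbb E|\Xi_t-1|^j=O(\delta_T^{j/2})$ for every $j$. A gamma law for $\Xi_t$ and a linear $\mu$ give a negative binomial INARCH(1) model. We show in the Appendix that (4) satisfies (A.1)–(A.3), with $P(x,\cdot)=\mathsf{Po}(\mu(x))$ and $\Delta_T\asymp\delta_T$.

Write $\pi(\mathbf y)$ for the probability of a word under the stationary chain $P$. Let $H$ be the Shannon entropy rate of this chain, and define its Rényi entropy rates $H_q$ by
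$$
\psi(q)=(q-1)H_q=-\lim_{k\to\infty}\frac1k\log\sum_{|\mathbf y|=k}\pi(\mathbf y)^q,\qquad q>1,
$$
with $\psi(1)=0$. Put
$$
\gamma=\log(1/\rho),\qquad b^*=\min_{1\le q\le2}\frac{2\gamma q}{4\gamma+\psi(q)}. \tag{5}
$$
By Lemma A.2 the limit exists and $\sup_{q>1}H_q=H$. Hence **$b^*=1/2$ if and only if $4\gamma\ge H$.**

**Theorem 4.3.** *Consider the null hypothesis $\mathcal H_{01}$.*

*(a) Under (A.1)–(A.3), the power of the test (3) tends to one if $\Delta_T\ge T^{-b}$ for some $b<b^*$.*

*(b) If moreover $4\gamma>H$, it suffices that $\sqrt T\Delta_T\to\infty$.*

*(c) Let (4) hold, where $\mu$ has Lipschitz constant less than $a_1$ and $\delta_T=O(T^{-b})$ for some $b>b^*$. Then the law of $(Y_1,\dots,Y_T)$ is within $o(1)$, in total variation, of a mixture of laws in $\mathcal H_{01}$. Hence the power of any test exceeds its size by at most $o(1)$.*

Thus the smallest detectable overdispersion is $T^{-b^*+o(1)}$. The test (3) attains this boundary without knowledge of $\mu$ or of the entropies.

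*Remark 4.4.* If $\mu$ is also a contraction, part (c) remains true when the null hypothesis is reduced to its stationary members whose Lipschitz coefficients sum to less than one. The obstacle is therefore present in the usual class of weakly dependent models [5].

## 5. An efficient test for overdispersion

When $4\gamma>H$, even the optimal constant can be attained. We use the kernel $-h''(1;y,y')=(y-y')^2-y-y'$ and match groups instead of single occurrences.

Put $L=\lceil\log^2T\rceil$ and $m=L^5$, and take $k=\min\{k\ge1:v_k\le T^{-1/4}L^{-2}\}$. *Link* the $i$th occurrence of a context in $I$ to its $i'$th occurrence in $J$ whenever $\lceil i/m\rceil=\lceil i'/m\rceil$. Let $m\nu_t$ be the number of links at time $t$, so that $0\le\nu_t\le1$. Define
$$
U_T=\frac1m\sum_{(s,t)\text{ linked}}\big\{(Y_s-Y_t)^2-Y_s-Y_t\big\},\qquad
\hat\sigma^2=\frac2{n_0}\sum_{t=1}^{n_0}Y_t(Y_t-1).
$$
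With $\eta=1/\log\log T$, let $\mathcal E$ be the observable event that
$$
\max_{1\le t\le T}Y_t\le L,\qquad\sum_{t\in I\cup J}(1-\nu_t)\le\frac T{L^5},\qquad\omega(\hat{\mathbf z}_\eta)\ge\frac1L,
$$
$$
\hat\sigma^2\ge L^{-1/2},\qquad\Big|2\sum_{t\in I\cup J}Y_t(Y_t-1)-T\hat\sigma^2\Big|\le\frac TL.
$$
The test rejects if $\mathcal E$ occurs and $U_T>z_\alpha\hat\sigma\sqrt T$, where $\Phi(z_\alpha)=1-\alpha$.

**Theorem 5.1.** *The rejection probability of this test is at most $\alpha+o(1)$, uniformly over $\mathcal H_{01}$. Let (4) hold, where $\mu$ has Lipschitz constant at most $a_1$ and $\sqrt T\delta_T\to\tau\in(0,\infty)$. If $4\gamma>H$, the power converges to*
$$
\Phi\Big(\tau\sqrt{\mathbb E_\pi\mu^2/2}-z_\alpha\Big).
$$
*This is also the limiting power of the Neyman–Pearson test of the simple hypothesis $Y_t\mid\mathcal I_{t-1}\sim\mathsf{Po}(\mu(Y_{t-1}))$, with $\mu$ known, against (4).*

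## 6. Extension to growing order

We turn to $\mathcal H_{02}$ and let $p$ depend on $T$. For $c>0$ define
$$
e(c)=\min_{1\le q\le2}\{q-c\,\psi(q)\}.
$$
Since $\ell^q$ norms decrease in $q$, the ratio $\psi(q)/q$ is nondecreasing. Therefore $e(c)>0$ if and only if $c<2/H_2$. Also, $e(c)=1$ if and only if $c\le1/H$.

**Theorem 6.1.** *Consider $\mathcal H_{02}$ with $p/\log T\to c\in(0,2/H_2)$. Parts (a) and (c) of Theorem 4.3 hold with $e(c)/2$ in place of $b^*$. Neither (A.3) nor the Lipschitz condition on $\mu$ is needed.*

For fixed alternatives we obtain the following classification.

**Theorem 6.2.** *Let $P_T=P$ satisfy (A.1) and (A.2), and suppose that some row of $P$ is not Poisson.*

*(a) If $p\le c\log T$ with $c<2/H_2$, the test (3) of $\mathcal H_{02}$ is consistent against $P$.*

*(b) If every row of $P$ is mixed Poisson and $p\ge c\log T$ with $c>2/H_2$, the power of any test of $\mathcal H_{02}$ exceeds its size by at most $o(1)$.*

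*(c) There is one test which has level $\alpha$ under all conditionally Poisson processes, whatever their dynamics, and which is consistent whenever some row of $P$ is not mixed Poisson.*

For example, the Poisson INAR(1) model is conditionally underdispersed, so it can be told apart from all Poisson autoregressions at once. A negative binomial INARCH(1) model can be told apart from them only up to order $(2+o(1))\log T/H_2$.

## 7. An example

Let the limiting chain be i.i.d. Poisson with mean $\theta$ and probabilities $\pi(y)$. Then $\psi(q)=-\log\sum_y\pi(y)^q$. Let $\mathsf h(q)$ be the Shannon entropy of the law proportional to $\pi^q$; it decreases in $q$. The derivative of the ratio in (5) has the sign of $4\gamma-\mathsf h(q)$, which gives three regimes.

| Memory | Exponent $b^*$ |
|---|---|
| $4\gamma\ge H$ | $1/2$ |
| $\mathsf h(2)<4\gamma<H$ | $2\gamma/\psi'(q)$, where $\mathsf h(q)=4\gamma$ |
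| $4\gamma\le\mathsf h(2)$ | $4\gamma/(4\gamma+H_2)$ |

For $\theta=4$ we have $H\approx2.09$ and $H_2\approx1.94$. The critical memory parameter is $\rho=e^{-H/4}\approx0.59$, and the critical order is about $1.03\log T$.

These figures are asymptotic. The constants in (3) and in Section 5 were chosen for ease of proof and are conservative, and we have not studied their calibration in small samples.

## Appendix. Proofs

Throughout, $C$ and $c'$ are generic positive constants, $L=\lceil\log^2T\rceil$, and $\phi(z)=\min(z,z^2)$. We write $N_{\mathbf y}$ and $N'_{\mathbf y}$ for the numbers of occurrences of the context $\mathbf y$ in $I$ and in $J$.

### A.1 Size and consistency

**Lemma A.1.** *Suppose that $(Y_1,\dots,Y_n)$ and $(Y_{n+1},\dots,Y_T)$ are independent. Let $g_t$ be the PGF of $Y_t$ given the earlier observations in its half. Fix $(k,\mathbf x)$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, either $M=M_{k,\mathbf x}$ is zero or*
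$$
\Big\|\sum_{(s,t)\in\mathcal P_{k,\mathbf x}}\{h(\cdot\,;Y_s,Y_t)-D(g_s,g_t)\}\Big\|\le8\Big(M\log\frac{8T}{\varepsilon M}\Big)^{1/2}.
$$

*Proof.* Each summand is the sum of
$$
u^{Y_s}\{u^{Y_t}-g_t(u)\}-\tfrac12\{(2u-1)^{Y_t}-g_t(2u-1)\}
$$
and
$$
g_t(u)\{u^{Y_s}-g_s(u)\}-\tfrac12\{(2u-1)^{Y_s}-g_s(2u-1)\}.
$$
Both have norm at most 2. Condition on the second half and reveal the first half in time order. Before $Y_s$ is revealed, we know $W_s$ and its rank among the occurrences of that word. Hence we know whether $s$ is matched, and we know its partner $t$ and $g_t$. By independence, the terms of the second kind are martingale differences. Conditioning on the first half shows the same for the terms of the first kind.

For a Hilbert space martingale with increments of norm at most 2, the norm reaches $R$ within $l$ steps with probability at most $2\exp(-R^2/(8l))$ [17, Theorem 3.5]. Apply this along the matched times, with $l=\lfloor T2^{-i}\rfloor$. For either martingale, the probability that $T2^{-i-1}<M\le T2^{-i}$ and that its norm exceeds $4\{M\log(8T/(\varepsilon M))\}^{1/2}$ is at most $2^{-i}\varepsilon/4$. Now sum over $i\ge0$ and over both martingales. ∎

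*Proof of Theorem 4.1.* Let $\mathbb P$ be a null law and $\eta$ a tolerance. Define a law $\mathbb P'$ by leaving $Y_1,\dots,Y_{n_0}$ unchanged and then using the intensities
$$
\lambda_t=\begin{cases}r(Y_{t-1},\dots,Y_1,0,0,\dots),&n_0<t\le n,\\ r(Y_{t-1},\dots,Y_{n+1},\hat{\mathbf z}_\eta,0,0,\dots),&t>n.\end{cases}
$$
Erasing the initial values changes the intensities after $n_0$ by a total amount whose mean is at most $T\sum_{i\ge n_0}v_i$. Erasing $Y_{n-i}$ changes those after $n$ by at most $v_iY_{n-i}$ in total. Since $d_{TV}(\mathsf{Po}(\lambda),\mathsf{Po}(\lambda'))\le|\lambda-\lambda'|$, a step-by-step coupling gives
$$
d_{TV}(\mathbb P,\mathbb P')\le\eta+T\sum_{i\ge n_0}v_i. \tag{6}
$$
For a fixed word $\mathbf z$, let $\mathbb P_{\mathbf z}$ be defined like $\mathbb P'$ with $\mathbf z$ in place of $\hat{\mathbf z}_\eta$. Under $\mathbb P_{\mathbf z}$ the two halves are independent, and for every event $E$
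$$
\mathbb P'(E)=\sum_{\mathbf z}\mathbb P_{\mathbf z}(E\cap\{\hat{\mathbf z}_\eta=\mathbf z\}). \tag{7}
$$

Take $\eta=\alpha/2$. On $\{\hat{\mathbf z}_\eta=\mathbf z\}$, every matched pair has $|\lambda_s-\lambda_t|\le b_s+b_t$. By (2), the norm of $\sum D(g_s,g_t)$ over $\mathcal P_{k,\mathbf x}$ is then at most $B_{k,\mathbf x}$. By Lemma A.1, the $\mathbb P_{\mathbf z}$-probability that $\hat{\mathbf z}_\eta=\mathbf z$ and that (3) holds for a given $(k,\mathbf x)$ is at most $\frac\alpha2\varpi_k\omega(\mathbf x)\omega(\mathbf z)$. Sum over $k,\mathbf x,\mathbf z$, and use (6) and (7). ∎

*Proof of Theorem 4.2.* Let $g_t$ be the PGF of $Y_t$ given $\mathcal I_{t-1}$. The $\mathcal I_{t-1}$-measurable element $D(g_t,g_t)$ is not a.s. zero, and cylinder sets generate $\mathcal I_{t-1}$. So there is a word $\mathbf x$ such that $\bar D=\mathbb E[\chi_tD(g_t,g_t)]\ne0$, where $\chi_t$ indicates that $(Y_{t-1},Y_{t-2},\dots)$ begins with $\mathbf x$.

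Let $g_t^k$ be the PGF of $Y_t$ given $W_t$. By martingale convergence, as $k\to\infty$,
$$
\epsilon_k=\mathbb E\|g_t-g_t^k\|\to0,\qquad \bar D_k=\mathbb E[\chi_tD(g_t^k,g_t^k)]\to\bar D.
$$

Fix $k$. The ergodic theorem and Scheffé's lemma give $\sum_{\mathbf y}|N_{\mathbf y}-N'_{\mathbf y}|=o_P(n)$, so only $o_P(n)$ times are unmatched. In the product $u^{Y_s}u^{Y_t}$, replace $u^{Y_t}$ by $g_t(u)$. The total error is a martingale of order $O_P(\sqrt n)$. Next replace $g_t$ by $g_t^k$, which equals $g_s^k$. This costs at most $n\epsilon_k+o_P(n)$. Up to $o_P(n)$, what remains is
$$
\sum_{s\in I}\chi_s\{u^{Y_s}g_s^k(u)-\tfrac12(2u-1)^{Y_s}\}-\tfrac12\sum_{t\in J}\chi_t(2u-1)^{Y_t}=n\bar D_k(u)+o_P(n).
$$
Thus $S_{k,\mathbf x}/n\ge\|\bar D_k\|-\epsilon_k-o_P(1)$. On the other hand,
$$
B_{k,\mathbf x}/n\le2\,\mathbb E\min\Big\{1,\Big(\sum_{j>k}a_jY_{-j}\Big)^2\Big\}+o_P(1),
$$
and this expectation tends to zero as $k\to\infty$. The word $\hat{\mathbf z}_{\alpha/2}$ is tight by Markov's inequality, so the last term of (3) is $O_P(\sqrt T)$. Taking $k$ large completes the proof. ∎

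### A.2 Entropy and the number of matches

Under (A.1) and (A.2), $P_T(x,0)$ is eventually bounded below on each finite set of states. Harris' theorem with Lyapunov function $x$ [10] therefore gives
$$
d_{TV}(P_T^l(x,\cdot),\pi_T)\le C(1+x)e^{-c'l}
$$
uniformly in large $T$, where $\pi_T$ is the stationary law. The same holds for $P$. Consequently $\pi_T\to\pi$, and the absolute regularity coefficients satisfy $\beta(l)\le Ce^{-c'l}$ uniformly. We also write $\pi_T(\mathbf y)$ for word probabilities.

Let $R_q$ be the matrix $[P(x,y)^q]$ acting on $\ell^\infty$. Let $e^{-\psi_K(q)}$ be the Perron root of its restriction to $\{0,\dots,K\}$.

**Lemma A.2.** *For $q>1$ the limit $\psi(q)$ exists, and $e^{-\psi(q)}$ is the spectral radius of $R_q$. Moreover $\psi_K\downarrow\psi$ uniformly on $[1,2]$, $H_q\le H$, and $H_q\to H$ as $q\downarrow1$.*

*Proof.* Setting the columns $y>K$ to zero changes $R_q$ by at most $\sup_{x,\,y>K}P(x,y)^{q-1}$ in operator norm, and this tends to zero. So $R_q$ is compact. The spectral radius is continuous at compact operators [16], and hence it equals $\lim_Ke^{-\psi_K(q)}$. The first claim now follows from
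$$
C_K^{-1}e^{-k\psi_K(q)}\le\sum_{|\mathbf y|=k}\pi(\mathbf y)^q\le\|R_q^{k-1}\|_\infty.
$$

The entropy rate $H$ is finite because $\pi$ has finite mean. Jensen's inequality gives $0\le\psi(q)\le(q-1)H$, so the concave function $\psi$ is continuous on $[1,2]$. Since $0\le\psi_K(1)\le\psi_K(q)$ for all $q>1$, we also have $\psi_K(1)\to0$. Dini's theorem gives uniform convergence.

For a stationary geometrically ergodic chain, a function of $k$ coordinates with bounded differences deviates from its mean by $k\varepsilon$ with probability at most $2e^{-c'k}$ [3]. Apply this to $\sum_t\min\{-\log P(Y_{t-1},Y_t),C\}$ with $C$ large. It follows that $\pi(W_t)>e^{-k(H-\varepsilon)}$ has probability at most $2e^{-c'k}$ for large $k$. Hence
$$
\sum_{|\mathbf y|=k}\pi(\mathbf y)^q\le e^{-k(q-1)(H-\varepsilon)}+2e^{-c'k},
$$
and $H_q\ge H-\varepsilon$ for $q$ near 1. ∎

**Lemma A.3.** *Assume (A.1) and (A.2). Let $k/\log T\to c>0$, and let $x$ be a state.*

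*(i) If $0<e'<e(c)$, then $\mathbb P(M_{k,x}\ge T^{e'})\to1$.*

*(ii) If $cH<1$ and (A.3) holds, there are $\varepsilon>0$ and sets $\mathcal W$ of at most $T^{1-\varepsilon}$ words such that*
$$
\mathbb P(W_t\notin\mathcal W)=O(k^{-j})\ \text{ for all }j,\qquad\mathbb E\sum_{\mathbf y\in\mathcal W}|N_{\mathbf y}-N'_{\mathbf y}|=O(T^{1-\varepsilon/3}).
$$
*In particular $M_{k,x}/n\to\pi(x)$ in probability.*

*Proof.* (i) Choose $K\ge x$ such that $e_K=\min_{[1,2]}\{q-c\psi_K(q)\}>e'$. Let $q$ attain the minimum, and put $\vartheta=\psi_K'(q)$. The first order condition, in the interior or at an endpoint, gives
$$
\min\{1-c\vartheta,\,2(1-c\vartheta)\}=q(1-c\vartheta).
$$
Consider the chain on $\{0,\dots,K\}$ with transitions $e^{\psi_K(q)}P(y,y')^qf(y')/f(y)$, where $f$ is the right Perron vector. By the formula for the derivative of a Perron root, the stationary mean of $-\log P(y,y')$ under this tilted chain is $\vartheta$.

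By the law of large numbers, the tilted chain gives probability bounded away from zero to a set $\mathcal W$ of words which begin with $x$ and have $\pi(\mathbf y)=T^{-c\vartheta+o(1)}$. Each has tilted probability $T^{c(\psi_K(q)-q\vartheta)+o(1)}$, so $|\mathcal W|=T^{c(q\vartheta-\psi_K(q))+o(1)}$. The alphabet is finite, so (A.2) gives $\pi_T(\mathbf y)=T^{-c\vartheta+o(1)}$ as well. Therefore
$$
\sum_{\mathbf y\in\mathcal W}\phi(T\pi_T(\mathbf y))=T^{e_K+o(1)}. \tag{8}
$$

Cut $I$ and $J$ into blocks of length $L$ and keep every second block. At a cost of $T\beta(L-k)\to0$ in total variation, the contexts in different retained blocks may be taken independent. Let $\tilde N_{\mathbf y},\tilde N'_{\mathbf y}$ be the counts in the retained blocks. Then
$$
M_{k,x}\ge\tilde M=\sum_{\mathbf y\in\mathcal W}\min(\tilde N_{\mathbf y},\tilde N'_{\mathbf y}).
$$
Each count has mean $m_{\mathbf y}\asymp T\pi_T(\mathbf y)$ and variance at most $Lm_{\mathbf y}$. By the Paley–Zygmund inequality,
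$$
\mathbb E\min(\tilde N_{\mathbf y},\tilde N'_{\mathbf y})\ge\max\Big(1,\frac{m_{\mathbf y}}2\Big)\Big(\frac{m_{\mathbf y}}{4(m_{\mathbf y}+L)}\Big)^2\ge\frac{c'\phi(m_{\mathbf y})}{L^2}.
$$
So $\mathbb E\tilde M\ge T^{e_K+o(1)}$ by (8).

Deleting a block lowers $\tilde M$ by at most the number of matched times in that block. These numbers are at most $L$ and sum to $2\tilde M$. The Efron–Stein inequality gives $\operatorname{Var}\tilde M\le2L\,\mathbb E\tilde M$, and Chebyshev's inequality proves (i).

(ii) Choose $\varepsilon$ with $c\{H-\log(1-\varepsilon)\}<1-\varepsilon$. Let $G(\mathbf y)$ be the probability of a word under the chain with initial law $2^{-y-1}$ and transitions
$$
G(y,y')=(1-\varepsilon)P(y,y')+\varepsilon2^{-y'-1}.
$$
Put $\mathcal W=\{\mathbf y:G(\mathbf y)\ge T^{\varepsilon-1}\}$, so that $|\mathcal W|\le T^{1-\varepsilon}$.

We have $0\le-\log G(y,y')\le C(1+y')$. By (A.3), the mean of $-\log G(Y_0,Y_1)$ tends to a limit not exceeding $H-\log(1-\varepsilon)$. For geometrically mixing variables with bounded moments of all orders, a centred sum of $k$ terms has $2j$th moment $O(k^j)$ [18, Theorem 2.2]. This proves the first estimate.

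The counts $N_{\mathbf y}$ and $N'_{\mathbf y}$ have equal means, and their variances are at most $LT\pi_T(\mathbf y)+T^2\beta(L-k)\le LT\pi_T(\mathbf y)+1$. By the Cauchy–Schwarz inequality, the expectation in (ii) is at most $2(LT|\mathcal W|)^{1/2}+2|\mathcal W|$. Thus only $o_P(n)$ times are unmatched, which gives the last claim. ∎

### A.3 Power of the matched-pair test

*Proof of Theorem 4.3(a),(b), of the positive part of Theorem 6.1, and of Theorem 6.2(a).* For a Markov chain, (7) holds with the one-letter word $Y_n$ in place of $\hat{\mathbf z}_\eta$. Every pair in $\mathcal P_{k,x}$ has conditional PGFs equal to that of $P_T(x,\cdot)$. Apply Lemma A.1 with $\varepsilon\,\omega(z)$ in place of $\varepsilon$, and sum over the values $z$ of $Y_n$. Writing $M=M_{k,x}$, we obtain
$$
S_{k,x}\ge M\Delta_T-8\{M(\log(T/M)+O_P(1))\}^{1/2}.
$$
It is therefore enough to find $k$ with
$$
B_{k,x}=o_P(M\Delta_T),\qquad1+\log\frac T{M\varpi_k\,\omega(\hat{\mathbf z}_{\alpha/2})}=o_P(M\Delta_T^2). \tag{9}
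$$
Note that $-\log\omega(\hat{\mathbf z}_{\alpha/2})$ is $O_P(1)$ when testing $\mathcal H_{01}$, and $O_P(p)$ when testing $\mathcal H_{02}$.

For Theorem 4.3(a) we may assume $b>0$. By (5),
$$
e\big(b/(2\gamma)\big)-2b\ \text{ has the same sign as }\ b^*-b. \tag{10}
$$
So we can choose $c>b/(2\gamma)$ with $e(c)>2b$. Take $k=\lceil c\log T\rceil$. By (A.3), $\max_tY_t=O_P(T^\varepsilon)$ for every $\varepsilon>0$. Hence $B_{k,x}/M\le2(v_k\max_tY_t)^2=o_P(T^{-b})$. Lemma A.3(i) gives the second part of (9).

For Theorem 4.3(b) take $k=k_0\sim\log T/(4\gamma)$. Then $M\asymp T$ by Lemma A.3(ii), $\varpi_k\ge1/2$, and $\mathbb EB_{k,x}\le Tv_k^2\,\mathbb EY_1^2=O(\sqrt T)$. So (9) holds.

For Theorem 6.1 take $k=p$, and for Theorem 6.2(a) take $k=\lceil c\log T\rceil$. In both cases $B_{k,x}=0$, and Lemma A.3(i) gives (9). ∎

### A.4 Lower bounds

*Properties of model (4).* Assumptions (A.1) and (A.2) hold because $\Xi_t\to1$ in probability and $\sup_\lambda\mathsf{Po}(\lambda)\{y\}\le y^{-1/2}$. The $L^j$ norm of a $\mathsf{Po}(\lambda)$ variable is at most $\lambda+j$. Thus
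$$
\|Y_t\|_{L^j}\le\|\Xi_t\|_{L^j}(\kappa\|Y_{t-1}\|_{L^j}+C_0)+j.
$$
Since $\|\Xi_t\|_{L^j}\to1$, iteration from state 0 and Fatou's lemma give (A.3). For a mixed Poisson row with PGF $g$ and $\mu=\mu(x)$,
$$
D(g,g)(u)=-\operatorname{Var}e^{\mu\Xi_t(u-1)}=-\delta_T\mu^2(1-u)^2e^{2\mu(u-1)}+O(\delta_T^{3/2}),
$$
so $\Delta_T\asymp\delta_T$.

For fixed $y$, the probability $\mathsf{Po}(\lambda)\{y\}$ is Lipschitz in $\log\lambda$. Hence $P_T(x,y)\to P(x,y)$ uniformly in $x$. Together with the bound $y^{-1/2}$, this shows that $[P_T(x,y)^q]\to R_q$ in operator norm for $q>1$. Use $\phi(z)\le z^q$ for $1\le q\le2$, Lemma A.2 and submultiplicativity of the norm. For $k\sim c\log T$ we obtain
$$
\sum_{|\mathbf y|=k}\phi(T\pi_T(\mathbf y))\le T^{e(c)+o(1)}. \tag{11}
$$

We shall also truncate the mixing law. For a small $\varepsilon>0$, put $K=\lceil T^\varepsilon\rceil$ and $\zeta=K\sqrt{\delta_T}$. Let $\xi$ have the law of $\Xi_t$ given $|\Xi_t-1|\le\zeta$. By the moment assumption, this conditioning changes the law in total variation, and its first two moments, by $O(T^{-3})$.

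Write $\tilde P(x,\cdot)=\mathbb E\,\mathsf{Po}(\mu(x)\xi)$. The Charlier expansion reads
$$
\frac{\tilde P(x,y)}{P(x,y)}=1+\sum_{j\ge1}\frac{\mathbb E(\xi-1)^j}{j!}\,\mathsf C_j(y). \tag{12}
$$
The $\mathsf C_j$ are centred and orthogonal under $\mathsf{Po}(\mu)$, with $\mathbb E\mathsf C_j^2=j!\mu^j$ and $\mathsf C_2(y)=(y-\mu)^2-y$.

The following criterion is standard, and we include its proof. Write $\mathsf H(p,p')=1-\sum_y\sqrt{p(y)p'(y)}$. This quantity is at most the total variation distance and at most the $\chi^2$ divergence, and its square root is a metric.

**Lemma A.4.** *Let $\mathbb Q$ and $\bar{\mathbb P}$ agree on $\mathcal I_0$. Let $\mathsf H_t$ be the value of $\mathsf H$ for their conditional laws of $Y_t$ given $\mathcal I_{t-1}$. If $\sum_{t\le T}\mathsf H_t\to0$ in $\mathbb Q$-probability, then $d_{TV}(\mathbb Q,\bar{\mathbb P})\to0$.*

*Proof.* Let $\sigma$ be the first time at which $\mathsf H_1+\dots+\mathsf H_t>\epsilon$. Let $\mathbb P^*$ follow $\bar{\mathbb P}$ before this predictable time, and $\mathbb Q$ from then on. The product over $t<\sigma$ of the square roots of the one-step likelihood ratios, each divided by $1-\mathsf H_t$, has $\mathbb Q$-mean one. Since $\prod_{t<\sigma}(1-\mathsf H_t)\ge1-\epsilon$, the Hellinger affinity of $\mathbb Q$ and $\mathbb P^*$ is at least $1-\epsilon$. So $d_{TV}(\mathbb Q,\mathbb P^*)\le\sqrt{2\epsilon}$. Finally,
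$$
d_{TV}(\mathbb P^*,\bar{\mathbb P})\le\mathbb P^*(\sigma\le T)\le\mathbb Q(\sigma\le T)+\sqrt{2\epsilon}.\qquad∎
$$

*Proof of Theorem 4.3(c) and of the negative part of Theorem 6.1.* Let $\mathbb Q$ be the law (4). For $\mathcal H_{01}$, use (10) to choose $0<c<b/(2\gamma)$ with $e(c)<2b$, and put $k=\lceil c\log T\rceil$. For $\mathcal H_{02}$ put $k=p$.

*Step 1: the mixture.* Call a word in $\{0,\dots,K\}^k$ *rare* if $T\pi_T(\mathbf y)\le1$, and *frequent* otherwise. Attach independent copies $\xi_{\mathbf y}$ of $\xi$ to the rare words, and set $\xi_{\mathbf y}=1$ for all other words. Define
$$
r(y)=\mu(y_1)\,\xi_{(y_1,\dots,y_k)}.
$$
The difference $r(y)-\mu(y_1)$ depends on $k$ lags and is at most $CK\zeta$ in absolute value. For $\mathcal H_{01}$ this bound is $o(a_k)$ when $\varepsilon$ is small, because $\gamma c<b/2$. Hence $r$ satisfies (1) for large $T$. For $\mathcal H_{02}$ there is nothing to check.

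Draw the initial values from $\mathbb Q$, independently of the $\xi_{\mathbf y}$, and let $\bar{\mathbb P}$ be the resulting mixture of null laws.

*Step 2: a good event.* With $\mathbb Q$-probability tending to one, $Y_t\le K$ for $-k\le t\le T$, and no rare context occurs more than $K^2$ times. The first claim follows from (A.3). If the second fails, some rare word has $j=\lceil\log T\rceil$ occurrences at mutual distances at least $K$. The probability of this is at most
$$
\binom Tj\{T^{1-j}+j\beta(K-k)\}\to0.
$$

*Step 3: the one-step distances.* Work on the good event, and write $x=Y_{t-1}$ and $\mu=\mu(x)\le CK$. Replacing $P_T(x,\cdot)$ by $\tilde P(x,\cdot)$ costs only $O(T^{-3})$. The likelihood factorizes over words, so there are three cases.

If $W_t$ is rare and new, the conditional law under $\bar{\mathbb P}$ is exactly $\tilde P(x,\cdot)$. Hence $\mathsf H_t=O(T^{-3})$.

If $W_t$ is frequent, that law is $\mathsf{Po}(\mu)$. By (12), $\mathsf H_t\le CK^2\zeta^4+O(T^{-3})$.

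If $W_t$ is rare and has occurred before, that law is $\bar p=\mathbb E[f(\xi)\mathsf{Po}(\mu\xi)]$, where $f$ is the posterior density of $\xi_{W_t}$ with respect to its prior. The log-likelihood has derivative at most $CK^3$ in absolute value, so $|f-1|\le CK^3\zeta$ for small $\varepsilon$. Since $\mathbb Ef(\xi)=1$,
$$
\bar p-\tilde P(x,\cdot)=\mathbb E\big[(f(\xi)-1)\{\mathsf{Po}(\mu\xi)-\tilde P(x,\cdot)\}\big].
$$
Let $\xi'$ be an independent copy of $\xi$. The Cauchy–Schwarz inequality and convexity of $\chi^2$ give
$$
\chi^2\big(\bar p\,\|\,\tilde P(x,\cdot)\big)\le CK^6\zeta^2\,\mathbb E\big[e^{\mu(\xi-\xi')^2/\xi'}-1\big]\le CK^7\zeta^4.
$$

Altogether,
$$
\sum_{t\le T}\mathsf H_t\le CK^{11}\delta_T^2\,V+O(T^{-2}), \tag{13}
$$
where $V$ counts the times whose context is frequent, or rare and repeated.

*Step 4: counting.* Frequent contexts contribute $T\sum_{\rm frequent}\pi_T(\mathbf y)$ to the mean of $V$. Equal rare contexts at distance at least $K$ contribute at most $T^2\sum_{\rm rare}\pi_T(\mathbf y)^2+o(1)$.

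Now fix $t$ and $1\le d<K$. The equation $W_t=W_{t-d}$ determines $W_t$ recursively from $\mathcal I_{t-k-1}$. Given this $\sigma$-field, with $Y_{t-k-1}=y$, a specified rare word $\mathbf y$ has probability at most
$$
\pi_T(\mathbf y)/\pi_T(y)\le1/(T\pi_T(y)).
$$
Averaging over $y\le K$ gives $(K+1)/T$. Summing over $t$ and $d$ gives at most $K(K+1)$.

By (11), on the good event $V=O_P(T^{e(c)+\varepsilon}+K^2)$. Since $2b>\max\{e(c),0\}$, the right side of (13) tends to zero for small $\varepsilon$. Lemma A.4 completes the proof. ∎

*Proof of Remark 4.4.* Since $kK\zeta\to0$, the functions $r$ above depend on $k$ lags and have Lipschitz coefficients summing to at most some $\kappa'<1$. Each has a stationary solution [5], whose mean is bounded uniformly. Coupling the Poisson variables monotonically, the expected difference from this solution at time $t$ is at most $C(\kappa')^{t/k}$. Apply the construction to $2T$ observations and discard the first $T$. The remaining observations agree with the stationary solution with probability tending to one, uniformly in $r$. ∎

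### A.5 The efficient test

*Proof of Theorem 5.1.* Take any sequence of null laws. By (6), with $\eta=1/\log\log T$, we may work under $\mathbb P'$. The probability that $\lambda_t>2L$ and $Y_t\le L$ for some $t\in I\cup J$ is at most $Te^{-c'L}\to0$. We may therefore add to $\mathcal E$ the requirement that all these $\lambda_t$ are at most $2L$. Put
$$
\epsilon_t=(Y_t-\lambda_t)\mathbf 1\{\lambda_t\le2L\},\qquad X_t=\{(Y_t-\lambda_t)^2-Y_t\}\mathbf 1\{\lambda_t\le2L\}.
$$
These are martingale differences. Their conditional variances are at most $2L$ and equal to $2\lambda_t^2\mathbf 1\{\lambda_t\le2L\}$, respectively.

*Step 1: reduction to a martingale.* On $\mathcal E$,
$$
\begin{aligned}
U_T-\sum_{I\cup J}X_t={}&-\sum_{I\cup J}(1-\nu_t)X_t-\frac2m\sum_{\rm links}\epsilon_s\epsilon_t\\
&+\frac2m\sum_{\rm links}(\lambda_s-\lambda_t)(\epsilon_s-\epsilon_t)+\frac1m\sum_{\rm links}(\lambda_s-\lambda_t)^2.
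\end{aligned} \tag{14}
$$
Also on $\mathcal E$, linked times satisfy $|\lambda_s-\lambda_t|\le Lv_k\le T^{-1/4}/L$. So the last term is at most $\sqrt T/L^2$.

We bound the other terms under $\mathbb P_{\mathbf z}$. As in Lemma A.1, the links of a time are predictable given the other half. The first and third terms therefore split into one martingale over $I$ and one over $J$.

In the first term, stop each martingale before the sum of the weights $1-\nu_t$ exceeds $T/L^5$. In the third, truncate $\lambda_s-\lambda_t$ at $\pm T^{-1/4}/L$. Neither change has an effect on $\mathcal E\cap\{\hat{\mathbf z}_\eta=\mathbf z\}$. The modified terms have second moments $O(T/L^3)$.

The second term is a martingale in $t$. The coefficient of $\epsilon_t$ is $2/m$ times the sum of $\epsilon_s$ over one group of occurrences in $I$, and each group serves at most $m$ times $t$. Group membership is predictable, so the expected sum of the squared group totals is at most $2LT$. The second moment of this term is thus at most $16L^2T/m=O(T/L^3)$.

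By Chebyshev's inequality, the $\mathbb P_{\mathbf z}$-probability that $\mathcal E\cap\{\hat{\mathbf z}_\eta=\mathbf z\}$ occurs and that (14) exceeds $\sqrt{T/L}$ in absolute value is $O(L^{-2})$. At most $L$ words have $\omega(\mathbf z)\ge1/L$, and $\hat\sigma\ge L^{-1/4}$ on $\mathcal E$. So (7) gives
$$
\mathbf 1_{\mathcal E}\,\frac{U_T-\sum_{I\cup J}X_t}{\hat\sigma\sqrt T}\to0\quad\text{in probability.} \tag{15}
$$

*Step 2: the size.* The martingale $\sum\{Y_t(Y_t-1)-\lambda_t^2\}\mathbf 1\{\lambda_t\le2L\}$ has variance $O(TL^3)$. Hence on $\mathcal E$, outside an event of vanishing probability, the conditional variances of the $X_t$ sum to $T\hat\sigma^2\{1+O(L^{-1/2})\}$.

Divide the $X_t$ by the $\mathcal I_{n_0}$-measurable quantity $\{T\max(\hat\sigma^2,L^{-1/2})\}^{1/2}$. Append independent $N(0,1/T)$ variables, and stop when the cumulative conditional variance first reaches one. Since $\mathbb EX_t^4\le CL^4$, Lyapunov's condition holds. By the martingale central limit theorem, the stopped sum is asymptotically standard normal.

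Apply Doob's inequality to the stretch where the cumulative variance is within $O(L^{-1/2})$ of one. It shows that, on $\mathcal E$, the stopped sum differs from the normalized sum over $I\cup J$ by $o_P(1)$. With (15), the rejection probability is at most $\alpha+o(1)$.

*Step 3: the Poisson chain.* Let the data follow the stationary chain $P(x,\cdot)=\mathsf{Po}(\mu(x))$, which lies in $\mathcal H_{01}$. We check that $\mathbb P(\mathcal E)\to1$.

- For small $\theta>0$, Jensen's inequality gives $\mathbb Ee^{\theta Y_t}\le C(\mathbb Ee^{\theta Y_{t-1}})^{\kappa'}$ with $\kappa'<1$. So $\pi$ has an exponential moment, and $\max_tY_t=O_P(\log T)$.
- Since $k\sim\log T/(4\gamma)$ and $4\gamma>H$, Lemma A.3(ii) applies. It gives
$$
\sum_{I\cup J}(1-\nu_t)\le\sum_{\mathbf y\in\mathcal W}(|N_{\mathbf y}-N'_{\mathbf y}|+2m)+\#\{t:W_t\notin\mathcal W\}=o_P(T/L^5).
$$
- The length of $\hat{\mathbf z}_\eta$, and hence $-\log\omega(\hat{\mathbf z}_\eta)$, is $O_P(\log(1/\eta))=o_P(\log L)$.
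- Both $\hat\sigma^2$ and $2T^{-1}\sum_{I\cup J}Y_t(Y_t-1)$ equal $2\mathbb E_\pi\mu^2+O_P(T^{-1/4})$.

By (15), $U_T/(\hat\sigma\sqrt T)=Z_T+o_P(1)$, where
$$
Z_T=(2T\,\mathbb E_\pi\mu^2)^{-1/2}\sum_{t=1}^T\big\{(Y_t-\mu(Y_{t-1}))^2-Y_t\big\}
$$
is asymptotically standard normal.

*Step 4: the power.* Modify the alternative by starting it from $\pi$, and by using $\tilde P(x,\cdot)$ for $x\le K$ and $P(x,\cdot)$ for $x>K$. This changes its law by $o(1)$ in total variation. By (12), the one-step likelihood ratio at $x\le K$ is $1+\frac12\delta_T\mathsf C_2(Y_t)$ plus a conditionally centred remainder. The remainder has second moment $O(K^9\delta_T^3)$, which is $o(1/T)$ for $\varepsilon<1/18$. Expanding the logarithm, the log-likelihood ratio equals
$$
\tau\sqrt{\mathbb E_\pi\mu^2/2}\;Z_T-\tau^2\,\mathbb E_\pi\mu^2/4+o_P(1).
$$
Le Cam's third lemma gives the stated limit for our test and for the Neyman–Pearson test. ∎

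### A.6 High order and unrestricted dynamics

*Proof of Theorem 6.2(b).* Put $k=\lceil c\log T\rceil\le p$. For each word $\mathbf y$ of length $k$, draw $r(\mathbf y)$ independently from the mixing law of the row $P(y_1,\cdot)$. Take the initial values from the chain. The resulting mixture of null laws has the same transitions as the chain until a context repeats. So the total variation distance is at most the probability of a repetition under the chain.

Repetitions at distance at least $L$ have probability at most
$$
T^2\Big\{\sum_{\mathbf y}\pi(\mathbf y)^2+\beta(L-k)\Big\}=T^{2-cH_2+o(1)}.
$$
For a shorter distance $d$, the equation $W_t=W_{t-d}$ determines $W_t$ from $\mathcal I_{t-k-1}$. Any specified word has conditional probability at most $\|R_2^k\|_\infty^{1/2}$. These repetitions therefore have total probability at most
$$
TL\,\|R_2^k\|_\infty^{1/2}=T^{1-cH_2/2+o(1)}.
$$
Both bounds tend to zero. ∎

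*Proof of Theorem 6.2(c).* Let $\mathcal M$ be the set of mixed Poisson PGFs. Let $\hat g_x$ be the empirical PGF of the $n_x$ observations which follow a visit to $x$. Reject if, for some $x$ with $n_x\ge1$,
$$
n_x\operatorname{dist}(\hat g_x,\mathcal M)>2\Big(n_x\log\frac{4T}{\alpha\,\omega(x)\,n_x}\Big)^{1/2},
$$
where the distance is taken in $L^2(w)$.

For a conditionally Poisson process, the average of $e^{\lambda_t(u-1)}$ over these observations belongs to $\mathcal M$. Its difference from $\hat g_x$, multiplied by $n_x$, is a martingale with $n_x$ increments of norm at most one. The dyadic argument of Lemma A.1 bounds the probability of rejecting at $x$ by $\alpha\,\omega(x)$. So the test has level $\alpha$.

Under the chain $P$, we have $n_x/T\to\pi(x)>0$, and $\hat g_x$ converges to the PGF $g$ of $P(x,\cdot)$. It remains to show that $\operatorname{dist}(g,\mathcal M)=0$ implies $g\in\mathcal M$. Choose elements of $\mathcal M$ converging to $g$ almost everywhere. Along a subsequence, their mixing laws converge vaguely to a subprobability measure $F$. Then $g(u)=\int e^{\lambda(u-1)}F(d\lambda)$ for almost all $u<1$, and by continuity for all $u<1$. Letting $u\uparrow1$ shows that $F$ has mass one. ∎
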